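\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[Adaptive tests with an unspecified drift]{Adaptive tests for ergodic diffusion processes with an unspecified drift: efficiency up to the critical sampling exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kawai and Uchida obtained chi-squared limits for two-step likelihood ratio, Wald and Rao type tests in ergodic diffusion models under the condition $nh_n^2\to0$. We modify their statistics so that it is enough to have $nh_n^p\to0$ for some $p<p^*=\max\{2+2s,\,8(1+s)/(d-4s)_+\}$, where $d$ is the dimension and $s$ is the H\"older smoothness of the drift. The tests for the diffusion parameter cover general state-dependent diffusion matrices. They need no model for the drift, no knowledge of $s$ and no mixing rate, and they have the same local power as if the drift were known. For $d\ge2$ we show that, in every smooth, uniformly elliptic and mean-reverting model, no test can pass the exponent $p^*$. For $4s<d<4s+4$ we also find the exact exponent of the separation rate beyond $p^*$.
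\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be the $d$-dimensional diffusion defined by
\[
dX_t=b(X_t)\,dt+a(X_t,\alpha)\,dW_t,\qquad X_0=x_0 .
\]
Here $W$ is a multidimensional Wiener process and $a$ is known up to $\alpha\in\Theta_\alpha\subset\mathbb R^{p_1}$. The drift $b$ is unknown. Only when the drift itself is tested do we suppose that $b=b(\cdot,\beta)$ with $\beta\in\Theta_\beta\subset\mathbb R^{p_2}$. Both parameter sets are compact and convex. We observe $X$ at the times $t_i=ih$, $0\le i\le n$, where $h=h_n\to0$ and $nh\to\infty$.

Inference from such data usually requires a balance between $n$ and $h$. The Euler contrast is efficient if $nh^2\to0$. Kessler \cite{Kes} and Uchida and Yoshida \cite{UY} reached $nh^p\to0$ for any $p$ by expansions whose order grows with $p$. S{\o}rensen \cite{Sor} needs no balance condition for exact martingale estimating functions, and Nguyen \cite{Ngu} treats the exact likelihood in any dimension for polynomially decreasing $h$. All these relaxations use a correct parametric drift to remove the bias in $\alpha$. For an unspecified drift, Kristensen \cite{Kri} obtained $\sqrt n$-consistent estimators of $\alpha$ for scalar diffusions at a fixed step. He recovers $b$ from $a$ and the invariant density, which is in general impossible for $d\ge2$.

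Joint tests on $(\alpha,\beta)$ were studied by Kitagawa and Uchida \cite{KitU} and De Gregorio and Iacus \cite{DI}. Kawai and Uchida \cite{KU} separated the two hypotheses:
\[
\begin{cases}H_0^{(1)}:\ \Pi_1\alpha=0,\\ H_1^{(1)}:\ \Pi_1\alpha\ne0,\end{cases}
\qquad
\begin{cases}H_0^{(2)}:\ \Pi_2\beta=0,\\ H_1^{(2)}:\ \Pi_2\beta\ne0,\end{cases}
\]
where the matrix $\Pi_i$ selects the first $r_i$ coordinates. Their main theorem gives chi-squared limits for three types of statistics when $nh^2\to0$. Their first step does not involve the drift model. We determine how far the balance condition can be relaxed if this property is kept. The answer is given by
\[
p^*(s,d)=\max\Big\{2+2s,\ \frac{8(1+s)}{(d-4s)_+}\Big\}\in(2,\infty],
\]
where $s>0$ is the H\"older smoothness of $b$.

We add a data-driven linear term to each quasi log likelihood of \cite{KU}. If $nh^p\to0$ for some $p<p^*$, the resulting statistics have chi-squared limits and efficient local power. The construction depends on neither $s$ nor $p$. Under the assumptions of \cite{KU}, it allows every polynomial rate when $d\le8$, and every $p<6$ in all dimensions. Conversely, for $d\ge2$ and $h=n^{-1/p}$ with $p>p^*$, no test has uniformly nontrivial power at distance $n^{-1/2}$, whatever the smooth model for $a$.

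Several ingredients are borrowed. Extrapolation over lags is in the spirit of Zhang \cite{Zha}. The boundary $s=d/4$ and the use of random signs are familiar from quadratic functionals \cite{BR,RTLV}, and the use of two independent undersmoothed regressions comes from Newey and Robins \cite{NR}. Our regression estimator is a block version of that of R\'ev\'esz \cite{Rev}, and rounding the pilot estimator is Le Cam's device. The step for $\beta$ uses a standard martingale estimating function \cite{BS}. The lower bound rests on the classical enhancement of diffusion by incompressible flows \cite{MK}; see \cite{PS} for the effect of homogenization on estimators.

Section 2 lists the assumptions. Section 3 defines the statistics and states the results. Section 4 gives examples, and Section 5 contains the proofs.

\section{Notation and assumptions}
We write $A^{\otimes2}=AA^\top$, $A[B]=\tr(AB^\top)$, $S=a^{\otimes2}$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. The identity matrix is $E_d$, the gradient in the state variable is $\nabla$, and $B_R=\{|x|<R\}$. The H\"older spaces are denoted by $C^s$. A function is in $C_\uparrow^{l,m}$ if its derivatives of order at most $l$ in $x$ and at most $m$ in the parameter are continuous and grow polynomially in $x$, uniformly in the parameter.

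To cover local alternatives and uniformity in the drift, we let the true pair $(\alpha_n,b_n)$ depend on $n$. Let $s>0$.
\begin{enumerate}
\item[\bf A1] $a\in C_\uparrow^{l,3}$ for an integer $l\ge s+2$, and $\inf_{x,\alpha}\det S(x,\alpha)>0$.
\item[\bf A2] For some $C$, $\sup_n\|b_n\|_{C^s(B_R)}\le CR^C$ for all $R\ge1$.
\item[\bf A3] For each $n$, $X$ is ergodic with invariant law $\mu_n$, and $\sup_{n,t}E|X_t|^q<\infty$ for all $q>0$.
\item[\bf A4] $\alpha_n\to\alpha_0\in\mathrm{Int}\,\Theta_\alpha$, and $\mu_n$ converges weakly to a law $\mu_0$.
\item[\bf A5] $S(\cdot,\alpha)=S(\cdot,\alpha_0)$ $\mu_0$-a.e.\ only if $\alpha=\alpha_0$. The matrix $I_a$ with entries
\[
\tfrac12\int\tr(S^{-1}\partial_{\alpha_i}S\,S^{-1}\partial_{\alpha_j}S)(x,\alpha_0)\,\mu_0(dx)
\]
is non-singular.
\end{enumerate}
The next two conditions are used only for the tests on $\beta$.
\begin{enumerate}
\item[\bf B1] $b_n=b(\cdot,\beta_n)$ with $\beta_n\to\beta_0\in\mathrm{Int}\,\Theta_\beta$ and $b\in C_\uparrow^{1,3}$. Both $a$ and $b$ are Lipschitz in $x$, uniformly in the parameters.
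\item[\bf B2] $b(\cdot,\beta)=b(\cdot,\beta_0)$ $\mu_0$-a.e.\ only if $\beta=\beta_0$. The matrix $I_b=\int(\partial_\beta b)^\top S^{-1}\partial_\beta b\,d\mu_0$, evaluated at $(\alpha_0,\beta_0)$, is non-singular.
\end{enumerate}

\begin{remark}
For a fixed true parameter, conditions A1--A7 of \cite{KU} imply all of the above with $s=2$.
\end{remark}

\section{Main results}
\subsection{Asymptotic distribution under null hypothesis}
The quasi log likelihoods of \cite{KU} are
\begin{align*}
U_n^{(1)}(\alpha)&=-\frac12\sum_{i=1}^n\big\{h^{-1}S^{-1}(X_{t_{i-1}},\alpha)[(\Delta_iX)^{\otimes2}]+\log\det S(X_{t_{i-1}},\alpha)\big\},\\
U_n^{(2)}(\beta|\alpha)&=-\frac1{2h}\sum_{i=1}^nS^{-1}(X_{t_{i-1}},\alpha)\big[(\Delta_iX-hb(X_{t_{i-1}},\beta))^{\otimes2}\big].
\end{align*}
Let $\bar\alpha_n$ maximize $U_n^{(1)}$. Put $\epsilon_n=h^{1/4}+(nh)^{-1/4}$, and let $\alpha_n^\circ$ be a point of $\Theta_\alpha\cap\epsilon_n\mathbb Z^{p_1}$ nearest to $\bar\alpha_n$.

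There is one tuning sequence, of integers $\kappa=\kappa_n\to\infty$. It must increase slowly enough, in a sense specified at the start of Section 5 that does not involve $b_n$, $s$ or $h$. Set
\[
M=\lceil n^{1/\kappa}\rceil,\qquad J=\kappa^2,\qquad
\ell=M^2\max\{(h^2/n)^{1/(d+4)},\,n^{-1/4}\}.
\]
For each integer $R$ fix a smooth $\chi_R:\mathbb R^d\to[0,1]$ equal to $1$ on $B_R$ and to $0$ outside $B_{R+1}$. For each $\kappa$ fix a smooth even kernel $K$ supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,J$. Put $K_\ell=\ell^{-d}K(\cdot/\ell)$.

\emph{Localization.} Let $Z_0,\dots,Z_N$ be the observations that lie in $B=B_{\kappa+6}$, in their order of occurrence. The event $N<n/2$ has probability tending to zero, and on it the statistics may be defined arbitrarily. For $1\le j\le p_1$ put
\[
A^j=\tfrac12\chi_\kappa\,(S^{-1}\partial_{\alpha_j}S\,S^{-1})(\cdot,\alpha_n^\circ),\qquad \iota(x)=\chi_{\kappa+1}(x)\,x .
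\]
Let $\mathcal F_j$ be the list of the $2d^2$ pairs of functions $(A^j_{kl}\iota_k,\ \iota_l)$ and $(-\frac12A^j_{kl},\ \iota_k\iota_l)$, $1\le k,l\le d$. The product rule and the symmetry of $A^j$ give
\begin{equation}\label{eq:A}
\sum_{(f,f')\in\mathcal F_j}\nabla f\,(\nabla f')^\top=A^j .
\end{equation}

\emph{Extrapolation.} Let $\mathcal K=\{1,M,2M,\dots,JM\}$ and $\gamma_k=\prod_{k'\in\mathcal K\setminus\{k\}}k'/(k'-k)$. These are Lagrange weights, so
\begin{equation}\label{eq:gamma}
\sum_k\gamma_k=1,\qquad \sum_k\gamma_kk^i=0\quad(1\le i\le J),\qquad |\gamma_1-1|+\sum_{k\ne1}|\gamma_k|\le C_J/M .
\end{equation}
With $\Delta_{i,k}\phi=\phi(Z_{i+k})-\phi(Z_i)$, define for an index set $I$
\[
\hat Q_I(\phi,\psi;\alpha)=\frac1{|I|}\sum_{i\in I}\Big\{\sum_{k\in\mathcal K}\gamma_k\frac{\Delta_{i,k}\phi\,\Delta_{i,k}\psi}{kh}-\nabla\phi(Z_i)^\top S(Z_i,\alpha)\nabla\psi(Z_i)\Big\}.
\]

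\emph{Regression.} The bias of $\hat Q_I(f,f';\alpha_n)$ essentially disappears if $f$ and $f'$ are replaced by their conditional expectations $M^2$ steps ahead. We estimate these. Let $\lambda=1/\log n$, $m=\lceil\log^4n\rceil$, $N_0=\lfloor n/(10m)\rfloor$ and
\[
I_*=\{0,\dots,N-JM\},\qquad I_j=\{(2j+1)N_0,\dots,(2j+2)N_0-1\}\quad(0\le j\le2m).
\]
Given $f$, start from $u_0=0$ and put, for $1\le j\le m$,
\[
u_j(x)=u_{j-1}(x)+\frac{\lambda}{N_0}\sum_{i\in I_j}K_\ell(x-Z_i)\{\Delta_{i,M^2}f-u_{j-1}(x)\}.
\]
If $\ell^2\le h$, let $Tf=f+K_\ell*(\chi_{\kappa+3}u_m)$, and define $T'f$ in the same way from $I_{m+1},\dots,I_{2m}$. If $\ell^2>h$, let $Tf=T'f=f$.

\emph{Estimators.} Let $\Psi_n(\alpha)\in\mathbb R^{p_1}$ have $j$th coordinate
\[
\sum_{(f,f')\in\mathcal F_j}\big\{\hat Q_{I_*}(f,f';\alpha)+\hat Q_{I_0}(Tf,T'f';\alpha)-\hat Q_{I_0}(f,f';\alpha)\big\}.
\]
Let $\hat\alpha_n$ minimize $|\Psi_n|$ over $\{\alpha\in\Theta_\alpha:|\alpha-\bar\alpha_n|\le\epsilon_n\}$. Nothing so far involves the drift.

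Under B1, let $\mathsf m(x;\alpha,\beta)$ be the mean of $X_h$ given $X_0=x$ in the parametric model, and put
\[
\Phi_n(\alpha,\beta)=\frac1{nh}\sum_{i=1}^n\partial_\beta b(X_{t_{i-1}},\beta)^\top S^{-1}(X_{t_{i-1}},\alpha)\{X_{t_i}-\mathsf m(X_{t_{i-1}};\alpha,\beta)\}.
\]
Let $\bar\beta_n$ maximize $U_n^{(2)}(\cdot|\hat\alpha_n)$, and let $\hat\beta_n$ minimize $|\Phi_n(\hat\alpha_n,\cdot)|$ over $\{\beta\in\Theta_\beta:|\beta-\bar\beta_n|\le\epsilon_n\}$.

\emph{Test statistics.} The corrected quasi log likelihoods are
\[
\mathbb U_n^{(1)}(\alpha)=U_n^{(1)}(\alpha)-\alpha^\top\partial_\alpha U_n^{(1)}(\hat\alpha_n),\qquad
\mathbb U_n^{(2)}(\beta)=U_n^{(2)}(\beta|\hat\alpha_n)-\beta^\top\partial_\beta U_n^{(2)}(\hat\beta_n|\hat\alpha_n).
\]
Let $\tilde\Theta_\alpha$ and $\tilde\Theta_\beta$ be the null parameter sets. Let $\tilde\alpha_n$ maximize $\mathbb U_n^{(1)}$ over $\tilde\Theta_\alpha$, and put $\mathbb I_n=-\partial_\alpha^2\mathbb U_n^{(1)}(\hat\alpha_n)$, replaced by the identity if it is singular. Define
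\begin{gather*}
\Lambda_n^{(1)}=2\{\mathbb U_n^{(1)}(\hat\alpha_n)-\mathbb U_n^{(1)}(\tilde\alpha_n)\},\qquad
W_n^{(1)}=\mathbb I_n[(\hat\alpha_n-\tilde\alpha_n)^{\otimes2}],\\
R_n^{(1)}=\mathbb I_n^{-1}\big[(\partial_\alpha\mathbb U_n^{(1)}(\tilde\alpha_n))^{\otimes2}\big].
\end{gather*}
The same formulas with $\mathbb U_n^{(2)},\hat\beta_n,\tilde\Theta_\beta$ define $\Lambda_n^{(2)},W_n^{(2)},R_n^{(2)}$. Below, $\mathcal T_n^{(i)}$ is any one of $\Lambda_n^{(i)},W_n^{(i)},R_n^{(i)}$. Our sampling condition is
\begin{equation}\label{eq:bal}
nh\to\infty,\qquad nh^p\to0\ \text{ for some }p<p^*(s,d).
\end{equation}

\begin{theorem}\label{th1}
Assume A1--A5 and \eqref{eq:bal}.
\begin{enumerate}
\item[(i)] Under $H_0^{(1)}$, $\mathcal T_n^{(1)}\overset d\to\chi^2_{r_1}$.
\item[(ii)] Under B1, B2 and $H_0^{(2)}$, $\mathcal T_n^{(2)}\overset d\to\chi^2_{r_2}$, whether or not $H_0^{(1)}$ holds.
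\item[(iii)] Under B1, B2 and both null hypotheses, the convergence is joint and the limits are independent.
\end{enumerate}
\end{theorem}

\subsection{Consistency of tests}
Put
\begin{align*}
\bar U_1(\alpha)&=-\frac12\int\{S^{-1}(x,\alpha)[S(x,\alpha_0)]+\log\det S(x,\alpha)\}\,\mu_0(dx),\\
\bar U_2(\beta)&=-\frac12\int S^{-1}(x,\alpha_0)[(b(x,\beta)-b(x,\beta_0))^{\otimes2}]\,\mu_0(dx).
\end{align*}

\begin{theorem}\label{th2}
Assume A1--A5 and \eqref{eq:bal}. If $\Pi_1\alpha_0\ne0$, then $\Lambda_n^{(1)}$ and $W_n^{(1)}$ tend to infinity in probability. So does $R_n^{(1)}$ if $\partial_\alpha\bar U_1$ has no zero in $\tilde\Theta_\alpha$. Under B1 and B2, the same holds for the tests on $\beta$, with $\Pi_2\beta_0$, $\bar U_2$ and $\tilde\Theta_\beta$.
\end{theorem}

\subsection{Asymptotic distribution under local alternatives}
The local result in \cite{KU} concerns simple hypotheses and assumes contiguity. Here the hypotheses are composite, and A3 and A4 take the place of contiguity.

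\begin{theorem}\label{th3}
Assume A1--A5 and \eqref{eq:bal}. If $\sqrt n\,\Pi_1\alpha_n\to u_\alpha$, then
\[
\mathcal T_n^{(1)}\overset d\to\chi^2_{r_1}\big(u_\alpha^\top(\Pi_1I_a^{-1}\Pi_1^\top)^{-1}u_\alpha\big).
\]
If B1 and B2 hold and $\sqrt{nh}\,\Pi_2\beta_n\to u_\beta$, then
\[
\mathcal T_n^{(2)}\overset d\to\chi^2_{r_2}\big(u_\beta^\top(\Pi_2I_b^{-1}\Pi_2^\top)^{-1}u_\beta\big).
\]
When both apply, the convergence is joint and the limits are independent.
\end{theorem}

The matrices $I_a$ and $I_b$ are the Fisher informations of the parametric model \cite{Gob}. Thus no local power is lost by leaving the drift unspecified.

\subsection{Sharpness of the sampling condition}
Fix $\alpha_0\in\mathrm{Int}\,\Theta_\alpha$ and a drift $b_0$.
\begin{enumerate}
\item[\bf C1] $S$ is uniformly elliptic. The functions $S$ and $\partial_\alpha S$ are smooth in $x$, and they and all their $x$-derivatives are bounded. The drift $b_0$ is smooth, its derivatives of positive order are bounded, and $x^\top b_0(x)\le C-c|x|^2$ for some $c,C>0$.
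\end{enumerate}
Let $\mathcal B=\{b:\|b-b_0\|_{C^s(\mathbb R^d)}\le c_0\}$, where $c_0>0$ is arbitrary.

\begin{theorem}\label{th4}
Assume C1, $d\ge2$, and $h=n^{-1/p}$ with $p>p^*(s,d)$.
\begin{enumerate}
\item[(i)] There is $\varepsilon>0$ such that, whenever $|\alpha_n-\alpha_0|\le n^{-1/2+\varepsilon}$, every sequence of tests $\phi_n$ satisfies
\begin{equation}\label{eq:imp}
\limsup_{n\to\infty}\Big\{\inf_{b\in\mathcal B}E_{\alpha_n,b}\,\phi_n-\sup_{b\in\mathcal B}E_{\alpha_0,b}\,\phi_n\Big\}\le0 .
\end{equation}
\item[(ii)] Let $4s<d<4s+4$, $\delta_n^*=(h/n)^{(4+4s)/(8+4s+d)}$ and $\varepsilon>0$. Then \eqref{eq:imp} holds whenever $|\alpha_n-\alpha_0|\le n^{-\varepsilon}\delta_n^*$. On the other hand, under A1--A5 the estimator computed with the bandwidth $\ell=(h/n)^{2/(8+4s+d)}$ satisfies $\hat\alpha_n-\alpha_n=o_P(n^{\varepsilon}\delta_n^*)$. Hence alternatives at distance $n^\varepsilon\delta_n^*$ can be tested consistently.
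\end{enumerate}
\end{theorem}

\begin{remark}
The positive and negative results concern the same classes. Suppose that A1 and C1 hold and that A5 holds for the drift $b_0$. Every sequence in $\mathcal B$ satisfies A2 and A3, and by tightness it has a subsequence along which $\mu_n$ converges. By Lemma \ref{l1}(ii) the limit has full support, so A5 holds for it. Under \eqref{eq:bal}, our tests for $\alpha$ therefore have the nominal asymptotic level and nontrivial local power uniformly over $\mathcal B$.
\end{remark}

\begin{remark}
We do not settle the endpoint $p=p^*$, steps that decrease more slowly than every power of $n$, sharpness when $d=1$ and $s<1/4$, or the exact rate beyond $p^*$ when $d\ge4s+4$. The tuning is asymptotic, and we make no claim about finite samples.
\end{remark}

\section{Examples}
\subsection{Scalar models}
For the stationary solution of $dX_t=-(X_t-\beta)dt+\alpha\,dW_t$ one has $E(\Delta_iX)^2/h=\alpha^2(1-e^{-h})/h$. The maximizer of $U_n^{(1)}$ thus has a bias of exact order $h$, and the uncorrected statistics lose their central chi-squared limit unless $nh^2\to0$. Some correction is therefore necessary.

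Now take $a(x,\alpha)=\alpha_1+\alpha_2/(1+x^2)+\alpha_3\cos^2x$ as in \cite{KU}, with $\Theta_\alpha$ such that $a$ is bounded away from zero. Let $b(x)=-x+v(x)$ with any unknown $v\in C^{1/4}(\mathbb R)$. Since $p^*(1/4,1)=\infty$, the results for $\alpha$ hold for $h=n^{-c}$ with any $c\in(0,1)$.

\subsection{Multidimensional models}
Some values of $p^*(s,d)$ are as follows.
\[
\begin{array}{c|ccccccccc}
d&2&3&4&5&6&8&9&10&\ge12\\\hline
s\downarrow0&4&8/3&2&2&2&2&2&2&2\\
s=1&\infty&\infty&\infty&16&8&4&4&4&4\\
s=2&\infty&\infty&\infty&\infty&\infty&\infty&24&12&6
\end{array}
\]
The exponent $2$ of \cite{KU} is the limiting value for very rough drifts in dimension $d\ge4$. For $s=1$, $d=5$ and $p>16$, the separation rate is $(h/n)^{8/17}$ up to a factor $n^{o(1)}$.

\section{Proofs}
Since $p^*$ is continuous in $s$, in proving the positive results we may lower $s$ slightly and assume that it is rational and not an integer. Put $s_1=\min(s,1)$ and $H=M^2h$. Lemmas \ref{l1}--\ref{l4} use only A1--A3, $nh\to\infty$, and $h\le n^{-c}$ for some $c>0$.

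For large $\kappa$ we have $|x_0|<\kappa$. Moreover, on $B_{\kappa+8}$ the $C^s$ norm of $b_n$ and the $C^{s+2}$ norms of $a$, $S^{-1}$ and $\partial_\alpha S$ are at most $e^\kappa$. The constants $C$ in the local estimates below then depend only on $\kappa$, $s$ and the dimensions, and finitely many occur for each $s$. \emph{We require that $\kappa_n\le\log\log n$ and that, for every such rational $s$, these constants are at most $\log\log n$ for large $n$.} By a diagonal argument, all sufficiently slowly increasing sequences have this property.

Then $M=n^{o(1)}$, while $M$ exceeds every power of $\log n$. We write $\lesssim$ for inequality up to a fixed power of $\log n$. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$; an example is $M^{-J}$. A bounded function is \emph{inner} if it vanishes outside $B_{\kappa+5}$.

Write $S=S(\cdot,\alpha_n)$ and $\Gamma(\phi,\psi)=\nabla\phi^\top S\nabla\psi$, and let $L$ be the generator of $X$. Let $\pi$ be the density of $\mu_n/\mu_n(B)$ on $B$, and put $\pi(\phi)=\int_B\phi\pi$ and $\langle\phi,\psi\rangle=\pi(\phi\psi)$. The formal adjoint $L^*$ of $L$ for this product is the generator with matrix $S$ and drift $-b_n+\dv S+S\nabla\log\pi$. Let $\tau$ be the exit time from $B$. Let $P_t$ and $P_t^*$ be the semigroups of $L$ and $L^*$ killed at $\partial B$. They are adjoint by Green's formula.

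The first lemma collects classical estimates.

\begin{lemma}\label{l1}
\begin{enumerate}
\item[(i)] $P_x(\sup_{u\le t}|X_u-x|\ge r)\le Ce^{-r^2/(Ct)}$ for $x\in B$ and $r,t\le1$.
\item[(ii)] $\pi\ge1/C$ on $B$, and $\|\pi\|_{C^{1+s}(B)}\le C$.
\item[(iii)] The transition density of $X$ killed on leaving $B$, or $B_{\kappa+7}$, is at most $Ct^{-d/2}$ for $t\le2$. It is at least $1/C$ if $t\in[\frac12,2]$ and both points are at distance at least $1$ from the boundary.
\item[(iv)] For inner $\phi\in C^{2+s}$, the functions $P_t\phi(x)$ and $P_t^*\phi(x)$ have norm at most $C\|\phi\|_{C^{2+s}}$ in the parabolic H\"older space $C^{1+s/2,2+s}([0,1]\times\bar B)$. Also $\|\partial_t^kP_t\phi\|_\infty\le Ct^{-k}\|\phi\|_\infty$ for $k\le J+2$ and $t\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the exponential martingale inequality. Part (ii) is Harnack's inequality and Schauder's estimate for $\dv\{\frac12S\nabla\pi+(\frac12\dv S-b_n)\pi\}=0$; see \cite[Ch.~1]{BKRS} and \cite[Ch.~8]{GT}. Part (iii) is due to Aronson \cite{Aro}. The first claim of (iv) is \cite[Thm.~IV.5.2]{LSU}: the compatibility conditions hold because $\phi$ vanishes near $\partial B$, and the drift of $L^*$ is in $C^s$ by (ii). The second claim is analyticity of the Dirichlet semigroup in the supremum norm \cite[Ch.~3]{Lun}.
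\end{proof}

A non-degenerate diffusion with an invariant probability is Harris recurrent, and so are its skeletons. Running $X$ forever, we extend $(Z_i)$ to a Markov chain on $B$ with invariant law $\pi$ \cite[Ch.~10]{MT}. This chain mixes quickly, however slowly $X$ does.

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(i)] Let $X_0=x\in B$ and $k\le M^2$. Outside an event of negligible probability, uniformly in $x$ and $k$, we have $\phi(Z_k)=\phi(X_{kh\wedge\tau})$ for all inner $\phi$.
\item[(ii)] $\sup_x\|P_x(Z_i\in\cdot)-\pi\|_{\rm TV}\le Ce^{-ih/C}$.
\item[(iii)] For any initial law, $E\max_{j\le n}|\sum_{i\le j}\{w(Z_i)-\pi(w)\}|^2\le C\|w\|_\infty^2\,n/h$.
\item[(iv)] Let the chain be stationary, $Y_i=y(Z_i,\dots,Z_{i+M^2})$ and $\bar Y=N_0^{-1}\sum_{i<N_0}Y_i$. Then $\Var\bar Y\lesssim EY_0^2/(nh)$.
\item[(v)] Suppose in addition that $|Y_i|\le\ell^{-d}\sum_{k\in\mathcal K\cup\{0\}}1_D(Z_{i+k})$, where $D\subset B_{\kappa+5}$ is a ball of radius $\ell\in[n^{-1/4},h^{1/2}]$. Then $\Var\bar Y\lesssim\nu:=(n\ell^d)^{-1}+(nh)^{-1}$.
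\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\tau>kh$, then $Z_k=X_{kh}$. Otherwise let $\tau'$ be the first time after $\tau$ at which $|X|=\kappa+11/2$. By Lemma \ref{l1}(i), except with negligible probability, $X$ stays in $B\setminus\bar B_{\kappa+5}$ during $[\tau',\tau'+(k+1)h]$. This interval contains $k+1$ sampling times. Hence $Z_k$ is observed between $\tau$ and $\tau'+(k+1)h$, and $\phi(Z_k)=0=\phi(X_\tau)$.

(ii) Let $k_0=\lfloor1/h\rfloor$. By Lemma \ref{l1}(iii), $X_{k_0h}\in B_1$ with probability at least $1/C$. In that case $X_{k_0h}=Z_j$ for some $j\le k_0$, known at time $k_0h$. If $X$ then stays in $B$ for the time $(2k_0-j)h\in[\frac12,2]$, its final position is $Z_{2k_0}$. By Lemma \ref{l1}(iii) again, $P_x(Z_{2k_0}\in dy)\ge C^{-1}1_{B_1}(y)dy$. This is Doeblin's condition.

(iii) Split the indices into residue classes modulo $2k_0$. The Poisson equation for the $2k_0$-step kernel has a solution bounded by $C\|w\|_\infty$. On each class, the partial sums are therefore a martingale plus a remainder, with increments and remainder bounded by $C\|w\|_\infty$. Apply Doob's inequality and add up the classes.

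(iv) By (ii) and the covariance inequality for uniform mixing, $|\mathrm{Cov}(Y_0,Y_i)|\le Ce^{-ih/C}EY_0^2$.

(v) Choose $t_0=1/C$ so that $P_x(\tau\le t_0)\le\frac12$ on $D$. Let $V$ be the supremum, over starting points, of the expected number of visits of $Z$ to $D$ in $t_0/h$ steps. It suffices to take the supremum over $D$. Separating the visits before and after $\tau$ gives
\[
V\le1+C\sum_{1\le i\le1/h}\ell^d(ih)^{-d/2}+V/2 .
\]
Since $\ell^2\le h$, this yields $V\lesssim1+\ell^d/h$. Let $k_1=h^{-1}\log^2n$. The Markov property gives $\sum_{i\le k_1}E|Y_0Y_i|\lesssim\ell^{-d}V$, and $k_1(EY_0)^2\lesssim1/h$. The covariances beyond lag $k_1$ have a negligible sum.
\end{proof}

In the next two lemmas $\alpha_n^\circ$ is deterministic and $(f,f')\in\mathcal F_j$. We omit the argument $\alpha_n$ from $\hat Q_I$, and write $Q(\phi,\psi)$ for its stationary mean. Put
\[
\chi=\chi_{\kappa+3},\qquad u=P_Hf-f,\qquad g=\chi P_Hf=f+\chi u .
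\]
Primes denote the corresponding objects for $f'$. By Lemma \ref{l1}(iv),
\begin{equation}\label{eq:u}
\|u\|_{C^{2+s}}\le C,\qquad\|u\|_\infty\le CH,\qquad\|\nabla u\|_\infty\le CH^{(1+s_1)/2}.
\end{equation}

\begin{lemma}\label{l3}
\begin{enumerate}
\item[(i)] $|Q(f,f')|\lesssim H^{1+s}$.
\item[(ii)] $Q(g,g')$ is negligible.
\item[(iii)] There is $w$ with $\|w\|_{C^s(B)}\le C$ such that $Q(g,\psi)=\int w\psi\,dx$ for all inner $\psi\in C^2$, up to a negligible multiple of $\|\psi\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For inner $\phi,\psi\in C^2$, the identity $\pi(L(\phi\psi))=0$ gives $\pi(\Gamma(\phi,\psi))=-\langle\phi,L\psi\rangle-\langle\psi,L\phi\rangle$. Stationarity of $Z$ and Lemma \ref{l2}(i) then give
\begin{equation}\label{eq:Q}
Q(\phi,\psi)=\langle\phi,\mathcal D\psi\rangle+\langle\psi,\mathcal D\phi\rangle,\qquad
\mathcal D=L-\sum_k\gamma_k\frac{P_{kh}-1}{kh},
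\end{equation}
up to a negligible multiple of $\|\phi\|_\infty\|\psi\|_\infty$.

(i) Let $F(t)=\langle f,P_tf'\rangle$ and fix an integer $q>1+s/2$. The $2q$th difference of $F$ with step $r$ is
\[
\langle(P_r^*-1)^qf,\ P_t(P_r-1)^qf'\rangle .
\]
By Lemma \ref{l1}(iv), each factor is bounded by $Cr^{1+s/2}$. The characterization of H\"older spaces by differences \cite[Ch.~2]{DL} gives $\|F\|_{C^{2+s}[0,1]}\le C$. Thus $(F(t)-F(0))/t$ is within $Ct^{1+s}$ of a polynomial of degree at most $J$ with constant term $\langle f,Lf'\rangle$. By \eqref{eq:gamma}, $|\langle f,\mathcal Df'\rangle|\le C(JMh)^{1+s}$. The same holds with $f$ and $f'$ exchanged.

(ii) Taylor's formula in $t$, Lemma \ref{l1}(iv) and \eqref{eq:gamma} give $\|\mathcal DP_Hf\|_\infty\le CH^{-1}M^{-J-1}$, which is negligible. The function $(1-\chi)P_Hf$ is negligible by Lemma \ref{l1}(i), because $f$ vanishes outside $B_{\kappa+2}$. It is bounded in $C^{2+s}(B)$, so by interpolation it is negligible in $C^2(B)$. Hence $\mathcal Dg$ is negligible, and so is $\mathcal Dg'$.

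(iii) Take $w=\pi\,(\mathcal D+\mathcal D^*)g$, where $\mathcal D^*$ is built from $L^*$ and $P^*_t$. The bound follows from $(P_t-1)g=\int_0^tLP_rg\,dr$, its analogue for $P_t^*$, and Lemma \ref{l1}.
\end{proof}

\begin{lemma}\label{l4}
Let $\ell$ be any bandwidth with
\begin{equation}\label{eq:ell}
n^{-1/4}\le\ell\le h^{1/2},\qquad n\ell^{d+2}\ge M^{10}h .
\end{equation}
Put $\mathcal C_n(\alpha)=\hat Q_{I_0}(Tf,T'f';\alpha)-\hat Q_{I_0}(f,f';\alpha)$. Then $\sup_\alpha|\partial_\alpha\mathcal C_n|=o_P(1)$, and
\[
\mathcal C_n(\alpha_n)=-Q(f,f')+o_P(n^{-1/2})+O_P(\mathcal E_n),\qquad
\mathcal E_n\lesssim(M\ell)^{2+2s}+\frac{M^4h}{n\ell^{2+d/2}} .
\]
\end{lemma}
\begin{proof}
The segments of the chain used by different blocks are at least $N_0/2$ steps apart, and $N_0h\gtrsim\sqrt n$. By Lemma \ref{l2}(ii), we may replace them by independent stationary segments at a negligible cost in total variation. Note that $\nu\le2M^{-10}$. Below, the functions $u_j$ are considered on the support of $\chi$.

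\emph{Step 1: the mean of $Tf$.} Write $u_j=(1-\lambda\hat\pi_j)u_{j-1}+\lambda\hat q_j$. Here $\hat\pi_j(x)$ and $\hat q_j(x)$ are the averages over $I_j$ of $K_\ell(x-Z_i)$ and $K_\ell(x-Z_i)\Delta_{i,M^2}f$. Their means are $\bar\pi=K_\ell*\pi\in[1/C,C]$ and $\bar q$, which equals $K_\ell*(\pi u)$ up to a negligible term. By independence,
\[
Eu_j=\{1-(1-\lambda\bar\pi)^j\}\,\bar q/\bar\pi .
\]
Hence $|Eu_j|\le CH$. Since $(1-\lambda\bar\pi)^m$ is negligible, $\bar g:=E\,Tf=g+e$, where up to a term negligible in $C^1$
\[
e=K_\ell*(\chi\varrho/\bar\pi)+\{K_\ell*(\chi u)-\chi u\},\qquad \varrho=K_\ell*(\pi u)-u\,K_\ell*\pi .
\]
As a function of $y$, $\pi(x+y)\{u(x+y)-u(x)\}$ is within $C|y|^{2+s}$ of a polynomial without constant term. Therefore $|\varrho|\le C\ell^{2+s}$, and
\begin{equation}\label{eq:e}
\|e\|_\infty\lesssim\ell^{2+s},\qquad\|\nabla e\|_\infty\lesssim\ell^{1+s}.
\end{equation}
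We also claim that
\begin{equation}\label{eq:weak}
\Big|\int we\,dx\Big|\lesssim(M\ell)^{2+2s}\qquad\text{if }\|w\|_{C^s(B)}\le C .
\end{equation}
Write $\phi^\flat=K_{M\ell}*\phi$. Then $|\phi-\phi^\flat|\le C(M\ell)^\sigma\|\phi\|_{C^\sigma}$ for $\sigma\le2+s$. For bounded $\phi$ and $\psi$, convolution with $K_\ell$ changes $\phi^\flat$ and $\phi^\flat\psi^\flat$ by at most $CM^{-J}$.

The first part of $e$ contributes $\int w_1\varrho$ to \eqref{eq:weak}, where $w_1=\chi(K_\ell*w)/\bar\pi$ is bounded in $C^s$. We have $|\int(w_1-w_1^\flat)\varrho|\le C(M\ell)^s\ell^{2+s}$. Since $K$ is even,
\[
\int w_1^\flat\varrho=\int\pi u\,(K_\ell*w_1^\flat-w_1^\flat)-\int\pi\,\{K_\ell*(w_1^\flat u^\flat)-w_1^\flat u^\flat\}-\int w_1^\flat(u-u^\flat)(K_\ell*\pi-\pi).
\]
The first two integrals are negligible, and the third is at most $C(M\ell)^{2+s}\ell^{1+s}$. For the second part of $e$, the function $w-w^\flat$ contributes at most $C(M\ell)^s\ell^{2+s}$, and $w^\flat$ contributes a negligible term. This proves \eqref{eq:weak}.

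\emph{Step 2: the fluctuation of $Tf$.} Let $\zeta_j=u_j-Eu_j$ and $\sigma_j^2=\sup_{\|w\|_2\le1}E(\int w\zeta_j)^2$. Then
\[
\zeta_j=(1-\lambda\hat\pi_j)\zeta_{j-1}+\lambda\{(\hat q_j-\bar q)-(\hat\pi_j-\bar\pi)Eu_{j-1}\}.
\]
The two terms are uncorrelated, because $\zeta_{j-1}$ is centred and independent of block $j$. Lemma \ref{l2}(v) gives $E\hat\pi_j(x)^2\le C$, so $E(1-\lambda\hat\pi_j(x))^2\le1$. Conditioning on block $j$, we see that the first term contributes at most $\sigma_{j-1}^2$.

Let $\|w\|_2\le1$. By Lemma \ref{l2}(iv), $\Var\int w\hat\pi_jEu_{j-1}\lesssim H^2/(nh)$. Next, $\int w\hat q_j$ is the average of $(K_\ell*w)(Z_i)\Delta_{i,M^2}f$. The conditional mean of $\Delta_{i,M^2}f$ given $Z_i$ is bounded by $CH$, so it contributes a variance $\lesssim H^2/(nh)$. The conditionally centred summands have variance at most $CH$ and are uncorrelated beyond lag $M^2$. They contribute $\lesssim M^2H/n$. Summing over $j\le m$, we obtain
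\[
\sigma^2:=\max(\sigma_m^2,\sigma_m'^2)\lesssim M^4h/n .
\]

\emph{Step 3: the random terms.} Let $K^z=K_\ell(\cdot-z)$, so that $Tf-\bar g=\int(\chi\zeta_m)(z)K^z\,dz$. Conditionally on block $0$, the functions $\zeta_m$ and $\zeta'_m$ are centred and independent. Hence
\begin{align*}
E\,\hat Q_{I_0}(\bar g,T'f'-\bar g')^2&\le\sigma^2\int E\,\hat Q_{I_0}(\bar g,K^z)^2dz,\\
E\,\hat Q_{I_0}(Tf-\bar g,T'f'-\bar g')^2&\le\sigma^4\iint E\,\hat Q_{I_0}(K^z,K^{z'})^2dz\,dz',
\end{align*}
with integrals over the support of $\chi$. Put $Y_i^z=\ell^{-d}\sum_{k\in\mathcal K\cup\{0\}}1\{|Z_{i+k}-z|\le\ell\}$. The definition of $Q$ gives
\begin{equation}\label{eq:crude}
|Q(\phi,\psi)|\le C\big(h^{-1}\|\phi\|_\infty\|\psi\|_1+\|\nabla\phi\|_\infty\|\nabla\psi\|_1\big).
\end{equation}
By Lemma \ref{l3}(iii), \eqref{eq:e} and \eqref{eq:crude}, $|Q(\bar g,K^z)|\lesssim1$.

Lemmas \ref{l1}(i) and \ref{l2}(i) show that $|\Delta_{i,k}\bar g|\le CM\sqrt{kh}$, except with negligible probability. When this holds, the $i$th summand of $\hat Q_{I_0}(\bar g,K^z)$ is bounded by $CM\ell^{-1}Y_i^z$. By Lemma \ref{l2}(v) and \eqref{eq:ell},
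\[
nE\,\hat Q_{I_0}(\bar g,T'f'-\bar g')^2\lesssim M^4h(1+M^2\ell^{-2}\nu)\lesssim M^{-4}.
\]
The same bound holds for $\hat Q_{I_0}(Tf-\bar g,\bar g')$.

As a function of $z'$, the $i$th summand of $\hat Q_{I_0}(K^z,K^{z'})$ has $L^2$ norm at most $C\ell^{-2-d/2}Y_i^z$. By Lemma \ref{l2}(v), the block average of $Y_i^z$ has second moment at most $C$. Minkowski's inequality gives
\[
E\,\hat Q_{I_0}(Tf-\bar g,T'f'-\bar g')^2\lesssim\sigma^4\ell^{-4-d}.
\]
This accounts for the second term of $\mathcal E_n$.

\emph{Step 4: the remaining terms.} For inner $\phi,\psi\in C^1$, a summand of $\hat Q_{I_0}(\phi,\psi)$ has $L^2$ norm at most $C\|\nabla\phi\|_\infty\|\nabla\psi\|_\infty$, by Lemma \ref{l2}(i). Hence \eqref{eq:u}, \eqref{eq:e} and Lemma \ref{l2}(iv) give
\[
n\Var\{\hat Q_{I_0}(\bar g,\bar g')-\hat Q_{I_0}(f,f')\}\lesssim H^{1+s_1}/h\le M^4h^{s_1}.
\]
The mean of this difference is $Q(\bar g,\bar g')-Q(f,f')$, and
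\[
Q(\bar g,\bar g')=Q(g,g')+Q(g,e')+Q(g',e)+Q(e,e').
\]
By Lemma \ref{l3} and \eqref{eq:e}--\eqref{eq:crude}, this is $\lesssim(M\ell)^{2+2s}$ in absolute value. The expansion of $\mathcal C_n(\alpha_n)$ follows.

Finally, $\sup_\alpha|\partial_\alpha\mathcal C_n|$ is at most $C$ times the average over $I_0$ of $|\nabla Tf(\nabla T'f')^\top-\nabla f(\nabla f')^\top|(Z_i)$. This is $o_P(1)$, because
\[
\sup_xE|\nabla(Tf-f)(x)|^2\lesssim H^{1+s_1}+\sigma^2\ell^{-d-2}\lesssim M^{-6},
\]
and likewise for $T'f'$.
\end{proof}

\begin{lemma}\label{l5}
Assume A1--A5 and \eqref{eq:bal}.
\begin{enumerate}
\item[(i)] $n^{-1}U_n^{(1)}\to\bar U_1$ in $C^2(\Theta_\alpha)$ in probability, and $\sqrt n(\hat\alpha_n-\alpha_n)\overset d\to N(0,I_a^{-1})$.
\item[(ii)] Under B1 and B2, $(nh)^{-1}\{U_n^{(2)}(\cdot|\hat\alpha_n)-U_n^{(2)}(\beta_n|\hat\alpha_n)\}\to\bar U_2$ in $C^2(\Theta_\beta)$ in probability, and $\sqrt{nh}(\hat\beta_n-\beta_n)\overset d\to N(0,I_b^{-1})$. The two estimators converge jointly, with independent limits.
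\end{enumerate}
\end{lemma}
\begin{proof}
(i) \emph{The pilot estimator.} By A3, $N/n\to1$ in probability. Let $w$ be continuous with polynomial growth. For a fixed large $\kappa$, Lemma \ref{l2}(iii) gives
\[
n^{-1}\sum_i(w1_B)(X_{t_i})=(N/n)\,\pi(w)+o_P(1).
\]
By A3 and the ergodic theorem, the moments of $X_t$ and of $\mu_n$ are bounded uniformly. Letting the fixed $\kappa$ grow and using A4, we get
\begin{equation}\label{eq:lln}
n^{-1}\sum_iw(X_{t_i})\overset P\to\mu_0(w).
\end{equation}
Let $\xi_i=a(X_{t_{i-1}},\alpha_n)\Delta_iW$. Then $\Delta_iX-\xi_i=O(h)$ in every $L^q$. With \eqref{eq:lln}, this gives pointwise convergence of $n^{-1}U_n^{(1)}$ and of its first two derivatives. The third derivatives are uniformly $O_P(1)$, so the convergence is uniform.

By A5, $\alpha_0$ is the unique maximizer of $\bar U_1$, and $\partial_\alpha^2\bar U_1(\alpha_0)=-I_a$. Since $n^{-1}\partial_\alpha U_n^{(1)}(\alpha_n)=O_P(\sqrt h)$, we have $\bar\alpha_n-\alpha_n=O_P(\sqrt h)=o_P(\epsilon_n)$. With probability tending to one, $\alpha_n^\circ$ is thus one of at most $2^{p_1}$ deterministic points, all tending to $\alpha_0$. The leading term found below is the same for each of them, so we may take $\alpha_n^\circ$ deterministic.

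\emph{The main term.} Let $Y_{i,k}=\Delta_{i,k}f\,\Delta_{i,k}f'/(kh)-\Gamma(f,f')(Z_i)$ and $\rho_k(x)=E_xY_{0,k}$. Then $Q(f,f')=\sum_k\gamma_k\pi(\rho_k)$. Write $D_t\phi=\phi(X_{t\wedge\tau})-\phi(x)$. By Lemma \ref{l2}(i) and It\^o's formula, up to a negligible term,
\[
\rho_k(x)=\frac1{kh}\int_0^{kh}E_x\big[D_t\Gamma(f,f')+D_tf\cdot Lf'(X_{t\wedge\tau})+D_tf'\cdot Lf(X_{t\wedge\tau})\big]dt .
\]
Here $\Gamma(f,f')\in C^{1+s_1}$, $Lf,Lf'\in C^{s_1}$, and $|E_xD_tf|+|E_xD_tf'|\le Ct$. Hence $\|\rho_k\|_\infty\lesssim H^{(1+s_1)/2}$. By Lemma \ref{l2}(iii), the average of $\sum_k\gamma_k\rho_k(Z_i)$ over $I_*$ is $Q(f,f')+o_P(n^{-1/2})$.

On each residue class modulo $k$, the variables $Y_{i,k}-\rho_k(Z_i)$ are martingale differences with variance at most $C$. Their maximal partial sum over $i\le n$ therefore has $L^2$ norm at most $C\sqrt{nk}$. By \eqref{eq:gamma}, the lags $k\ge M$ contribute $O_P(C(nM)^{-1/2})=o_P(n^{-1/2})$.

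For $k=1$, suppose that $Z_i=X_{t_{l-1}}$. By Lemma \ref{l2}(i) and It\^o's formula, $Y_{i,1}-\rho_1(Z_i)$ differs from $(\nabla f\nabla f'^\top)(Z_i)[\xi_l^{\otimes2}/h-S(Z_i)]$ by a martingale difference of $L^2$ norm at most $C\sqrt h$. Sum over $\mathcal F_j$ and use \eqref{eq:A}. As $A^j$ vanishes outside $B$, the resulting sum is the sum over all $l\le n$, except for at most $JM$ terms, whose total is $o_P(\sqrt n)$. By A1 and A3, we may then replace $\chi_\kappa$ by $1$ and $\alpha_n^\circ$ by $\alpha_n$ in this martingale.

Now apply Lemma \ref{l3}(i) if $\ell^2>h$, and Lemma \ref{l4} otherwise. In the latter case \eqref{eq:ell} holds because $n\ell^{d+4}\ge M^{10}h^2$. We obtain
\begin{equation}\label{eq:Psi}
\Psi_n(\alpha_n)=n^{-1/2}G_n^{(1)}+o_P(n^{-1/2})+O_P(\mathcal E_n),
\end{equation}
where $\mathcal E_n\lesssim H^{1+s}$ if $\ell^2>h$, and
\[
G^{(1)}_{n,j}=\frac1{2\sqrt n}\sum_{i=1}^n(S^{-1}\partial_{\alpha_j}S\,S^{-1})(X_{t_{i-1}},\alpha_n)\big[\xi_i^{\otimes2}/h-S(X_{t_{i-1}})\big].
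\]
In both cases
\[
\mathcal E_n\lesssim\{M^2\min(h,\ell^2)\}^{1+s}+M^{-1}n^{-1/2}.
\]
If $p<2+2s$, then $h^{1+s}\le n^{-1/2-c}$ for some $c>0$. If $p<8(1+s)/(d-4s)_+$, then $(1+2/p)(4+4s)>d+4$, and so $\ell^{2+2s}\le n^{-1/2-c}$. Thus \eqref{eq:bal} gives $\mathcal E_n=o(n^{-1/2})$.

\emph{Solving the equation.} By \eqref{eq:A}, \eqref{eq:lln} and Lemma \ref{l4}, $\partial_\alpha\Psi_n=-I_a+o_P(1)$ uniformly on $|\alpha-\bar\alpha_n|\le\epsilon_n$. With probability tending to one, this ball contains $\alpha_n$ and $\alpha_n+I_a^{-1}\Psi_n(\alpha_n)$. Comparing the values of $|\Psi_n|$ at the latter point and at $\hat\alpha_n$ gives
\begin{equation}\label{eq:solve}
\hat\alpha_n-\alpha_n=I_a^{-1}\Psi_n(\alpha_n)+o_P(1)\,|\Psi_n(\alpha_n)| .
\end{equation}
The conditional covariance of $G_n^{(1)}$ tends to $I_a$ by \eqref{eq:lln}, and Lyapunov's condition follows from A3. The martingale central limit theorem \cite[Ch.~3]{HH} completes the proof of (i).

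(ii) Write $\theta=(\alpha,\beta)$. We have $\Delta_iX=hb_n(X_{t_{i-1}})+\int_{t_{i-1}}^{t_i}a\,dW+O(h^{3/2})$ in every $L^q$. For $w\in C_\uparrow^{0,1}$, Burkholder's and Sobolev's inequalities give
\[
\sup_\theta\Big|\sum_iw(X_{t_{i-1}},\theta)\int_{t_{i-1}}^{t_i}a\,dW\Big|=O_P(\sqrt{nh}).
\]
With \eqref{eq:lln}, this proves the $C^2$ convergence. It also shows that the $\theta$-derivative of $(nh)^{-1}\partial_\beta U_n^{(2)}$ is $(0,-I_b)+o_P(1)$, uniformly on shrinking neighbourhoods of $(\alpha_0,\beta_0)$.

Let $X^\theta$ be the solutions started at $x$ and driven by one Wiener process. Gronwall's lemma bounds $\|X_t^\theta-X_t^{\theta'}\|_2$ by $\sqrt t\,|\theta-\theta'|$ times a polynomial in $|x|$, for $t\le1$. It follows that
\[
\frac{\mathsf m(x;\theta)-x}h-b(x,\beta)=\frac1h\int_0^hE\{b(X_t^\theta,\beta)-b(x,\beta)\}\,dt
\]
and its Lipschitz constant in $\theta$ are bounded by $\sqrt h$ times a polynomial in $|x|$. Hence $\Phi_n-(nh)^{-1}\partial_\beta U_n^{(2)}$ has Lipschitz norm $O_P(\sqrt h)$.

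The martingale differences $X_{t_i}-\mathsf m(X_{t_{i-1}};\alpha_n,\beta_n)-\xi_i$ are $O(h)$ in every $L^q$. Therefore
\[
\sqrt{nh}\,\Phi_n(\hat\alpha_n,\beta_n)=G_n^{(2)}+o_P(1),\qquad
G_n^{(2)}=\frac1{\sqrt{nh}}\sum_i\big((\partial_\beta b)^\top S^{-1}\big)(X_{t_{i-1}},\alpha_n,\beta_n)\,\xi_i .
\]
With B2, these facts give $\bar\beta_n-\beta_n=O_P((nh)^{-1/2}+\sqrt h)=o_P(\epsilon_n)$. The argument for \eqref{eq:solve} then gives $\sqrt{nh}(\hat\beta_n-\beta_n)=I_b^{-1}G_n^{(2)}+o_P(1)$. The conditional covariance of $G_n^{(2)}$ tends to $I_b$. Its conditional covariance with $G_n^{(1)}$ is zero, since odd Gaussian moments vanish. The martingale central limit theorem applies to the pair.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th3}]
By Lemma \ref{l5}, $n^{-1}\partial_\alpha U_n^{(1)}(\hat\alpha_n)\to0$, so $n^{-1}\mathbb U_n^{(1)}\to\bar U_1$ in $C^2$ in probability. Since $\alpha_0\in\tilde\Theta_\alpha$, it follows that $\tilde\alpha_n\to\alpha_0$ in probability.

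Put $y_n=\sqrt n(\hat\alpha_n-\tilde\alpha_n)$. By construction $\partial_\alpha\mathbb U_n^{(1)}(\hat\alpha_n)=0$, so
\[
n^{-1/2}\partial_\alpha\mathbb U_n^{(1)}(\tilde\alpha_n)=(I_a+o_P(1))\,y_n .
\]
With probability tending to one, the left side lies in the range of $\Pi_1^\top$. Moreover,
\[
\Pi_1y_n=\sqrt n\,\Pi_1\hat\alpha_n\overset d\to N(u_\alpha,\Sigma),\qquad\Sigma=\Pi_1I_a^{-1}\Pi_1^\top .
\]
Therefore $y_n=I_a^{-1}\Pi_1^\top\Sigma^{-1}\sqrt n\,\Pi_1\hat\alpha_n+o_P(1)$. By Taylor's formula, each of the three statistics equals
\[
y_n^\top I_ay_n+o_P(1)=\Sigma^{-1}\big[(\sqrt n\,\Pi_1\hat\alpha_n)^{\otimes2}\big]+o_P(1).
\]
The same argument applies to $\beta$, with $nh$ in place of $n$. Joint convergence and independence follow from Lemma \ref{l5}(ii). This proves Theorem \ref{th3}. Theorem \ref{th1} is the case $u_\alpha=0$ or $u_\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
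As above, $n^{-1}\mathbb U_n^{(1)}\to\bar U_1$ in $C^2$ and $\hat\alpha_n\to\alpha_0$ in probability. Hence $n^{-1}\Lambda_n^{(1)}\to2\{\bar U_1(\alpha_0)-\max_{\tilde\Theta_\alpha}\bar U_1\}>0$. Since $n^{-1}\mathbb I_n\to I_a$, there is $c>0$ with
\[
n^{-1}W_n^{(1)}\ge c\,|\Pi_1\alpha_0|^2-o_P(1),\qquad n^{-1}R_n^{(1)}\ge c\min_{\tilde\Theta_\alpha}|\partial_\alpha\bar U_1|^2-o_P(1).
\]
The proof for $\beta$ is the same.
\end{proof}

For Theorem \ref{th4} we show that a small random drift can imitate an increase of the diffusion matrix. From here on, constants do not depend on $n$, and auxiliary symbols are defined anew.

\begin{lemma}\label{l6}
Assume C1 and $d\ge2$. Let $h,\ell,\eta$ be negative powers of $n$ with $\eta\le\ell\le h^{1/2}$. Put $\delta=\eta^2$ and $\vartheta=\ell h^{-1/2}$, and suppose that for some $c>0$
\begin{equation}\label{eq:low}
n\delta^2\vartheta^2+n^2\delta^2\vartheta^4\ell^d=O(n^{-c}).
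\end{equation}
Let $\bar P$ be the law of the sample when the drift is $b_0$ and the diffusion matrix is $\bar S=(1+\delta)S(\cdot,\alpha_0)$. If $\alpha_n-\alpha_0=o(\delta)$, there is a random drift $b_\xi$ with $\|b_\xi-b_0\|_{C^s}\le C\eta\ell^{-1-s}$ such that $\|E_\xi P_{\alpha_n,b_\xi}-\bar P\|_{\rm TV}\to0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the drift.} Let $S=S(\cdot,\alpha_n)$ and $G=(\bar S-S)/\delta$. Then $G-S\to0$ uniformly, with all derivatives. Let $\bar L$ be the generator under $\bar P$, and put $L=\bar L-\frac\delta2\dv(G\nabla)$. This generator has diffusion matrix $S$ and drift $b_1=b_0-\frac\delta2\dv G$.

For each $z\in\mathbb Z^d$ we choose an antisymmetric matrix field $\Omega^z\in C_c^\infty((0,1)^d)$, with derivatives bounded uniformly in $z$ and $n$, such that $\varphi^z_k=\sum_i\partial_i\Omega^z_{ik}$ satisfies
\[
\int(\nabla\varphi^z_i)^\top S(\ell z)\nabla\varphi_k^z\,dx=G_{ik}(\ell z).
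\]
To see that this is possible, use a linear change of variables to reduce to the case where $S(\ell z)=E_d$ and $G(\ell z)$ is diagonal and close to $E_d$. Take a smooth $\omega$ with small support, even in each coordinate, such that $c_1=\int|\nabla\partial_2\omega|^2>c_2=\int|\nabla\partial_1\omega|^2$. The field with $\Omega_{21}=-\Omega_{12}=\omega$ and other entries zero produces the matrix $\mathrm{diag}(c_1,c_2,0,\dots,0)$. Its $d$ cyclic permutations are linearly independent and sum to $(c_1+c_2)E_d$. Every diagonal matrix near $E_d$ is thus a positive combination of them. It is produced by multiples of the permuted fields, placed on disjoint supports.

Let $\xi_z$ be independent uniform signs. On the cell $\ell(z+(0,1)^d)$ put
\[
\Omega=\eta\ell^2\xi_z\Omega^z(\cdot/\ell-z),\qquad\varphi=\dv\Omega,\qquad\Xi=-\tfrac12S(\ell z)[\nabla^2]\Omega,\qquad v=\dv\Xi,
\]
where $\dv$ acts on the first index. Let $b_\xi=b_1+v$; it satisfies the stated bound. By antisymmetry, $\dv v=0$ and $v^\top\nabla\phi=\dv(\Xi\nabla\phi)$. On each cell, $v=-\frac12S(\ell z)[\nabla^2]\varphi$. Integration by parts shows that the matrix $F_{ik}=\sum_j\Xi_{ij}\partial_j\varphi_k=O(\delta)$ has mean $\frac\delta2G(\ell z)$ on the cell $z$.

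\emph{Step 2: Gaussian bounds.} Under $\bar P$ all moments are bounded, so with probability tending to one the sample stays in $B^*=B_{h^{-1/5}}$. It therefore suffices to compare the sampled chains stopped on leaving $B^*$.

Fix a small $\varepsilon>0$ and a point $x_*\in B^*$. With a cutoff, interpolate $S$, $G$ and $b_1$ to their values at $x_*$ outside a small ball around $x_*$, whose radius depends on $\varepsilon$ but not on $n$. Build $v$ from the modified coefficients by the same rule. This changes the one-step laws from $x_*$ by $O(e^{-c'/h})$ in total variation.

Let $p_t$, $\bar p_t$ and $p_t^\xi$ be the transition densities of $L$, $L+\frac\delta2\dv(G\nabla)$ and $L+v^\top\nabla$ after this modification. Let $g_t$ be the $N(0,(1+\varepsilon)tS(x_*))$ density. The matrix $S$ is now uniformly close to $S(x_*)$, and $\sqrt h\,\|b_1\|_\infty\to0$. The parametrix bounds \cite[Ch.~1]{Fri}, interior estimates and parabolic rescaling give, for $t\le h$,
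\begin{equation}\label{eq:gauss}
|\nabla_x^i\nabla_y^jp_t(x,y)|+|\nabla_x^i\nabla_y^j\bar p_t(x,y)|\le C_{ij}t^{-(i+j)/2}g_t(y-x).
\end{equation}
Since $v$ is bounded and divergence free, the Duhamel series gives the same bounds for $p_t^\xi$ and $\nabla_yp_t^\xi$. In Duhamel's formula for $\bar p_t-p_t$, put $\dv(G\nabla)$ on the factor with the longer time. This gives
\begin{equation}\label{eq:bar}
|\nabla_x(\bar p_t-p_t)|\le C\delta t^{-1/2}g_t .
\end{equation}

With $|y|_*^2=y^\top S(x_*)^{-1}y$, we also have
\[
\bar p_h(x_*,y)\ge C^{-1}h^{-d/2}\exp\{-(1+\varepsilon)|y-x_*|_*^2/(2h)\}.
\]
Indeed, let $\varepsilon'$ be much smaller than $\varepsilon$, and add the drift $(y-x_*)/t'$ up to the time $t'=(1-\varepsilon')h$. Under the new law $P'$, the event $A=\{|X_{t'}-y|\le C\sqrt h\}$ has probability at least $1-\varepsilon'$. By Girsanov's theorem, the relative entropy of $P'$ with respect to the original law $P$ is at most $(1+\varepsilon')|y-x_*|_*^2/(2t')$. Now use $\log P(A)\ge-\{\mathrm{KL}(P'|P)+\log2\}/P'(A)$, and Aronson's lower bound \cite{Aro} for the remaining time $\varepsilon'h$.

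Consequently, for $D=\{y:|y-x_*|_*^2\le6h\log n\}$,
\begin{equation}\label{eq:D}
g_h\le Cn^{7\varepsilon}\bar p_h\ \text{ on }D,\qquad\int_{D^c}g_h\,dy\le Cn^{-2}.
\end{equation}

\emph{Step 3: expansion of $p_h^\xi$.} Define
\[
q_t(x,y)=\int_0^t\!\!\int p_{t-r}(x,w)\,v(w)^\top\nabla_wp_r(w,y)\,dw\,dr=\sum_z\xi_zq_t^z(x,y).
\]
Since $\dv v=0$, the derivative can be put on the factor with the longer time. On each cell, $v$ is a combination of third derivatives of $\Omega=O(\eta\ell^2)$, so we may also integrate by parts three more times. With $r_*=\min(r,t-r)$, the contribution of the cell $z$ to the inner integral is therefore at most
\begin{equation}\label{eq:cell}
C\eta\ell^{-1}t^{-1/2}\min(1,\ell^3r_*^{-3/2})\int_{\text{cell }z}g_{t-r}(w-x)g_r(y-w)\,dw .
\end{equation}
A gradient in $x$ multiplies this bound by $(t-r)^{-1/2}$, and a gradient in $y$ by $r^{-1/2}$. Hence
\begin{equation}\label{eq:q}
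\sum_z|q_h^z|\le C\eta\vartheta g_h,\qquad|\nabla_xq_t|+|\nabla_yq_t|\le C\eta t^{-1/2}g_t .
\end{equation}
Duhamel's formula reads
\[
(p_t^\xi-p_t)(x,y)=q_t(x,y)-\int_0^t\!\!\int v^\top\nabla_w(p^\xi_r-p_r)(x,w)\,p_{t-r}(w,y)\,dw\,dr .
\]
Differentiating and applying the singular Gronwall lemma, we get
\begin{equation}\label{eq:xi}
|\nabla_y(p_t^\xi-p_t)|\le C\eta t^{-1/2}g_t .
\end{equation}

Next we show that, with $\theta_t=\min(1,\ell t^{-1/2})$,
\begin{equation}\label{eq:corr}
\Big|\nabla_xq_t-\sum_k\nabla\varphi_k(x)\,\partial_{x_k}p_t\Big|\le C\eta t^{-1/2}\theta_t\,g_t\log n .
\end{equation}
For $t\le\ell^2$ this follows from \eqref{eq:q}. Let $t>\ell^2$. By \eqref{eq:cell}, the range $r\le t/2$ contributes $O(\eta\ell/t)g_t$ to $\nabla_xq_t$. For the other range put $\psi_u=\varphi^\top\nabla p_{t-u}(\cdot,y)$, $0\le u\le t/2$. On the cell $z$,
\[
L\varphi=-v+\tfrac12(S-S(\ell z))[\nabla^2]\varphi+(b_1^\top\nabla)\varphi .
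\]
Using $\nabla^j\varphi=O(\eta\ell^{1-j})$, $|b_1|\le Ct^{-1/2}$ and \eqref{eq:gauss}, we find
\[
(\partial_u+L)\psi_u=-v^\top\nabla p_{t-u}+e_u,\qquad|e_u|\le C\eta t^{-1}g_{t-u}.
\]
Moving derivatives off $\varphi$ by the product rule, we can also write
\[
e_u=\dv e_u^1+e_u^0,\qquad|e_u^1|+t^{1/2}|e_u^0|\le C\eta\ell t^{-1}g_{t-u}.
\]
If $P_u$ denotes the semigroup with kernel $p_u$, the range $r>t/2$ contributes to $q_t$ the function
\[
\psi_0-P_{t/2}\psi_{t/2}+\int_0^{t/2}P_ue_u\,du .
\]
Take its gradient, using the first form of $e_u$ for $u\le\ell^2$ and the second for $u>\ell^2$. The result is $\sum_k\nabla\varphi_k\,\partial_{x_k}p_t+O(\eta\ell t^{-1}\log n)g_t$. This proves \eqref{eq:corr}.

Duhamel's formula also gives
\begin{align*}
p_h^\xi-p_h-q_h&=-\int_0^h\!\!\int\nabla_wp^\xi_{h-t}(x,w)^\top\,\Xi(w)\,\nabla_wq_t(w,y)\,dw\,dt,\\
\bar p_h-p_h&=-\frac\delta2\int_0^h\!\!\int\nabla_wp_{h-t}(x,w)^\top G(w)\,\nabla_w\bar p_t(w,y)\,dw\,dt .
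\end{align*}
In the first line, replace $p^\xi$ by $p$ using \eqref{eq:xi}, and then use \eqref{eq:corr}. The integrand becomes $\nabla p_{h-t}^\top F\nabla p_t$, and the errors are $O(\delta\eta)g_h$ and $O(\delta\vartheta\log^2n)g_h$. By Poincar\'e's inequality on each cell, replacing $F$ by $\frac\delta2G$ changes the inner integral by at most
\[
C\delta\{t(h-t)\}^{-1/2}(\theta_t+\theta_{h-t})\,g_h,
\]
whose integral in $t$ is $O(\delta\vartheta\log n)g_h$. In the second line, replace $\bar p$ by $p$ using \eqref{eq:bar}, with error $O(\delta^2)g_h$. The two lines now agree. Since $\delta\le\eta\le\vartheta$,
\begin{equation}\label{eq:exp}
|p_h^\xi-\bar p_h-q_h|\le C\delta\vartheta\,g_h\log^2n .
\end{equation}

\emph{Step 4: a kernel that is linear in the signs.} Let $\bar K$ be the true one-step kernel under $\bar P$. For $x=x_*\in B^*$ and $|\ell z-x|\le1$, let $r_z(x,\cdot)$ be $1_Dq_h^z/\bar p_h$ minus its mean under $\bar K(x,\cdot)$. In all other cases put $r_z=0$. By \eqref{eq:D} and \eqref{eq:q},
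\[
\sum_z|r_z|\le\varsigma:=Cn^{7\varepsilon}\eta\vartheta\to0 .
\]
Thus $\tilde K^\xi=(1+\sum_z\xi_zr_z)\bar K$ is a Markov kernel. We have $\int q_h\,dy=0$, and the omitted cells contribute an exponentially small mass. Hence $\tilde K^\xi(x,\cdot)$ is within $Cn^{-2}$ of $1_D(\bar p_h+q_h)\,dy$ in total variation.

By \eqref{eq:D} and \eqref{eq:exp}, the squared Hellinger distance between $\tilde K^\xi(x,\cdot)$ and the true kernel under $(\alpha_n,b_\xi)$ is at most
\[
Cn^{-2}+Cn^{7\varepsilon}\delta^2\vartheta^2\log^4n .
\]
For small $\varepsilon$ this is $o(1/n)$ by \eqref{eq:low}, uniformly in $x\in B^*$ and $\xi$. We may therefore replace the true stopped chain by the one with kernel $\tilde K^\xi$.

\emph{Step 5: the mixture.} Put $r_{z,i}=r_z(X_{t_i},X_{t_{i+1}})$ before the chain is stopped, and $r_{z,i}=0$ afterwards. Let $m_{z,i}$ be the posterior mean of $\xi_z$ given the observations up to $t_i$, in the model $\tilde K^\xi$. The density of the mixture with respect to $\bar P$ is
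\[
\mathcal L_n=\prod_{i<n}\Big(1+\sum_zm_{z,i}r_{z,i}\Big).
\]
Given the other signs, the posterior mean of $\xi_z$ is the hyperbolic tangent of half its log likelihood ratio. Expanding the logarithm and averaging over the other signs gives
\[
|m_{z,i}|\le\Big|\sum_{k<i}r_{z,k}\Big|+C\varsigma V_z,\qquad V_z=\sum_{k<n}|r_{z,k}| .
\]
By \eqref{eq:cell}, $\iint|r_z(x,y)|\,\bar K(x,dy)\,dx\le C\varsigma\ell^d$. The transition density of $\bar L$ is at most $C(1+t^{-d/2})$; this follows from Nash's inequality, because the drift has bounded divergence. Since $d\ge2$ and $\ell^2\le h$,
\[
\sup_x\bar E_xV_z\le C\varsigma N_*,\qquad N_*=\log n+n\ell^d .
\]
The Markov property then gives $\bar EV_z^k\le k!\,(C\varsigma N_*)^k$ for all $k$.

Under $\bar P$ the $r_{z,k}$ are martingale differences, with $\sum_kr_{z,k}^2\le\varsigma V_z$. For small $\varepsilon$, \eqref{eq:low} gives $n^{1+2\varepsilon}\varsigma^4N_*\to0$, and hence $\varsigma^2N_*\to0$. Only polynomially many $r_z$ are nonzero. Burkholder's inequality with a high moment and a union bound therefore give
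\[
\bar P\Big(\max_{z,i}|m_{z,i}|>n^\varepsilon\varsigma N_*^{1/2}\Big)\to0 .
\]
Stop the product $\mathcal L_n$ just before the first $i$ at which this bound is exceeded. The stopped product has mean one and second moment at most $(1+n^{2\varepsilon}\varsigma^4N_*)^n\to1$. Hence $\mathcal L_n\to1$ in $\bar P$-probability, which implies convergence in total variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Suppose that $\ell$ and $\eta$ satisfy the conditions of Lemma \ref{l6}, that $\eta\ell^{-1-s}\to0$, and that $\alpha_n-\alpha_0=o(\eta^2)$. Apply the lemma to $\alpha_n$ and to the constant sequence $\alpha_0$. Both random drifts lie in $\mathcal B$ for large $n$, and both mixtures approach the same law $\bar P$. This gives \eqref{eq:imp}. It remains to choose $\ell$ and $\eta$.

(i) Take $\ell=n^{-1/(4+4s)+\varepsilon}$ and $\eta=n^{-1/4+\varepsilon}$, so that $\eta\ell^{-1-s}=n^{-s\varepsilon}$. At $\varepsilon=0$, the two terms of \eqref{eq:low} are
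\[
\vartheta^2=n^{1/p-1/(2+2s)}\qquad\text{and}\qquad n^{2/p-(d-4s)/(4+4s)} .
\]
Both exponents are negative exactly when $p>p^*$. All the conditions therefore hold for small $\varepsilon>0$.

(ii) Take $\ell=(h/n)^{2/(8+4s+d)}$, so that $\ell^{2+2s}=\delta_n^*$. Since $p>2+2s>(4+4s+d)/4$, we have $\ell^2\le h$. With $\eta=n^{-\varepsilon/4}\ell^{1+s}$, the two terms of \eqref{eq:low} are $n^{-\varepsilon}\ell^{2+2s-d/2}$ and $n^{-\varepsilon}$. This proves the first claim.

For the second claim, note that $p>p^*$ gives $\ell\ge n^{-1/(4+4s)}$. Also $n\ell^{d+2}/h=\ell^{d/2-2-2s}$ is a positive power of $n$. Thus \eqref{eq:ell} holds. Since $h/(n\ell^{2+d/2})=\delta_n^*$, Lemma \ref{l4}, applied with a smoothness index slightly below $s$, gives $\mathcal E_n=O(n^{\varepsilon/2}\delta_n^*)$. We may assume $\varepsilon$ so small that this is $o(\epsilon_n)$. The derivation of \eqref{eq:Psi} and \eqref{eq:solve} then applies unchanged. As $\delta_n^*\ge n^{-1/2}$, it yields $\hat\alpha_n-\alpha_n=O_P(n^{\varepsilon/2}\delta_n^*)$.
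\end{proof}

\end{document}
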